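# When Do Auctions Select the True Core? Robust Bidders and Cycles of Distributional Information

Claude

*Autonomous unpublished manuscript*

Core-selecting auctions choose outcomes in the core of the reported bids. With Bayesian bidders, no mechanism can in general reach the core of the true valuations. We determine when robust bidders can reach it, assuming private values and quasi-linear payoffs. First, if all bidders maximize their worst-case payoffs, then every core-selecting auction with a specified tie-breaking rule has, on every information structure, a pure equilibrium whose outcome is in the true core in every state. Second, let types be finite, and let each bidder have distributional information about some rivals and none about the rest, with mutually consistent information about marginals. Draw an arc from each bidder to the rivals about whom she is informed. The true core is implementable for all valuations if and only if this graph has no directed cycle that omits a bidder. If the graph is acyclic, any core-selecting auction implements it when bids are placed in a suitable order. Third, for worst-case bidders, all equilibria of the pay-as-bid auction approach the true core under vanishing log-concave noise that can favor any allocation. For an arbitrary core-selecting rule, a fee and a side lottery of probability $\eta$ make all equilibria select the true core with probability at least $1-\eta$.

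*Key words:* market design, core-selecting auctions, robust optimization, ambiguity, implementation

## 1. Introduction

Core-selecting auctions are used to sell spectrum licenses and other goods that bidders value in combination. Their appeal is stability: the allocation is efficient, and no group of bidders can offer the seller a better deal. This promise, however, is made about the bids, and bidders have reason to misreport. When valuations are common knowledge, there are equilibria in which the promise also holds for the true valuations (Bernheim and Whinston 1986, Day and Milgrom 2008). When valuations are private and bidders are Bayesian, it fails in general, whatever the mechanism (Goeree and Lien 2016).

Nguyen, Pekeč, and Xu study a bidder who has no prior. She knows a set containing her rivals' bids and maximizes her worst-case payoff over that set. They solve her problem in core-selecting auctions for single-minded and certain double-minded valuations, and they find that she gains by misreporting. This raises the question of what happens to the market when every participant follows their advice. Our answer is that robust bidding can deliver the true core, and we identify how much distributional information this conclusion can tolerate.

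In Section 3, all bidders are worst-case maximizers. We show that every core-selecting auction, with a tie-breaking rule specified below, has a pure equilibrium whose outcome is in the true core in every state (Theorem 1). Valuations are arbitrary, type sets may be infinite, and a bidder's knowledge of her rivals may depend on her type. The worst-case payoffs in these equilibria are the best that any selection from the core can offer, and they do not depend on the payment rule.

Section 4 contains our characterization (Theorem 2). Types are finite, and each bidder has distributional information, such as a prior or bounds on a mean, about some of her rivals. She is fully ambiguous about the others, and information about marginals is mutually consistent. Whether the true core can be implemented for all valuations depends only on *who is informed about whom*. It can be implemented exactly when no proper subset of the bidders contains a directed cycle of this relation. Thus half of all ordered pairs of bidders can be linked by exact priors without harm. In contrast, two bidders who each know a little about the other's distribution can, when a third is present, rule out even approximate implementation.

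Section 5 addresses multiplicity. A worst-case maximizer who might lose is indifferent among many bids, so the auctions of Section 3 can also have bad equilibria. We show that no mechanism avoids this entirely, but that arbitrarily small perturbations nearly do. One perturbation adds noise to winner determination in the pay-as-bid auction (Theorem 3). The other applies to every core-selecting rule and tolerates approximate optimization (Theorem 4).

Section 1.1 discusses earlier work, Section 2 sets up the model, and Section 6 concludes. All proofs are in the Appendix.

### 1.1. Related literature

**Core-selecting auctions.** Bids that subtract a fixed profit target from every value are due to Bernheim and Whinston (1986), and were developed by Ausubel and Milgrom (2002) and Day and Milgrom (2008). Lemmas 1 and 2 below are versions of their complete-information arguments, and Theorem 1 reduces to their result when there is one state. Prat and Rustichini (1998) study sequential bids, and Milgrom and Mollner (2018) study equilibrium selection, both under complete information. With incomplete information, Ausubel and Baranov (2020) compute Bayesian equilibria in local-local-global models. Prasad et al. (2025) show that restrictions on types known to the seller sometimes permit incentive-compatible core selection. The negative part of Theorem 2 uses the free-riding logic of Goeree and Lien (2016) and Mailath and Postlewaite (1990), but needs only partial information along one cycle.

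**Mechanism design with maxmin agents.** Our bidders have the preferences of Gilboa and Schmeidler (1989), and our equilibria are in the spirit of Aghassi and Bertsimas (2006). That worst-case preferences can reconcile efficiency with incentives is known from de Castro and Yannelis (2018). Guo and Yannelis (2021) fully implement maxmin notions of the core with mechanisms tailored to the environment. We obtain the ex post core in existing auction formats that use no knowledge of the type space. Wolitzky (2016) characterizes efficient bilateral trade when means are known, and Carroll (2017) studies screening when only marginals are known. We know of no earlier characterization in terms of the graph of distributional information.

**Robust bidding.** Kasberger and Schlag (2024) and Gretschko and Mass (2024) study single-item first-price auctions. Gafni and Tennenholtz (2023) show that a discrete VCG auction is efficient, even with false-name bids, under a refinement of worst-case behavior. The minimax approach in Proposition 1 is that of Nguyen, Pekeč, and Xu. Section 5 borrows several devices: smoothing from Nash (1953), reports of a value and a target from Hoy et al. (2013), and a small lottery that elicits values from Becker et al. (1964) and Abreu and Matsushima (1992). The constant markup in Theorem 3(b) parallels the robust logit prices of Mai and Jaillet (2019).

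## 2. Model

A seller, indexed by 0, offers a set $M$ of $m$ items to bidders $N=\{1,\dots,n\}$. An allocation $x=(x_1,\dots,x_n)$ consists of disjoint bundles, and $X$ denotes the set of all $(n+1)^m$ allocations. Bidder $i$ has a valuation $v_i:2^M\to[0,1]$ with $v_i(\emptyset)=0$. An *outcome* $(x,p)$ gives her the payoff $\pi_i=v_i(x_i)-p_i$ and gives the seller $\pi_0=\sum_i p_i$. For a vector $t$ and $C\subseteq N$, write $t(C)=\sum_{i\in C}t_i$.

**The core.** For a profile $v$ of valuations or bids, let

$$w_v(C)=\max_{x\in X}\sum_{i\in C}v_i(x_i),\qquad d_v(D)=w_v(N)-w_v(N\setminus D).$$

The *excess* of an outcome, with payoffs computed from $v$, is

$$e_v(x,p)=\max_{C\subseteq N}\{w_v(C)-\pi_0-\pi(C)\}.$$

Taking $C=N$ shows that the excess is at least the welfare loss, and hence non-negative. The outcome is in the *core of $v$* if its excess is zero and all $\pi_i\ge0$. The *true core* is the core of the true valuations. Taking $C=N\setminus D$ gives

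$$\pi(D)\le d_v(D)+e_v(x,p).\tag{1}$$

The bidders' core payoffs therefore lie in

$$K(v)=\{t\in\mathbb R^N_+ : t(D)\le d_v(D)\text{ for all }D\subseteq N\}.$$

Conversely, any $t\in K(v)$ is the bidders' payoff vector of a core outcome. Lowering coordinates of $t$, while keeping them non-negative, preserves membership in $K(v)$.

**Core-selecting auctions.** A bid is a function $b_i:2^M\to\mathbb R_+$ with $b_i(\emptyset)=0$. A *core-selecting auction* chooses an outcome in the core of $b$. Its allocation then maximizes $\sum_i b_i(x_i)$, and $0\le p_i\le b_i(x_i)$. Examples include pay-as-bid and the nearest-VCG rule (Day and Cramton 2012).

To break ties, each bid carries a list of *marked* bundles. Among the optimal allocations, the auctioneer keeps those that give bidder $n$ a marked bundle, if there are any. She then does the same for bidders $n-1,\dots,1$ in turn.

Bidder $i$'s VCG payoff against $b_{-i}$ is

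$$\pi_i^{VCG}(b_{-i})=w_{(v_i,b_{-i})}(N)-w_b(N\setminus i)\in[0,1].$$

In the core of any profile $(b_i,b_{-i})$, the constraint for $N\setminus i$ reads $p_i+\sum_{j\ne i}b_j(x_j)\ge w_b(N\setminus i)$. Every such outcome therefore satisfies

$$v_i(x_i)-p_i\le\pi_i^{VCG}(b_{-i}).\tag{2}$$

**Robust optimization formulation.** Given a nonempty uncertainty set $U_{-i}$ of rival bid profiles, the *guarantee* of a bid is $\inf_{b_{-i}\in U_{-i}}\pi_i(b_i,b_{-i})$. A *robust bid* maximizes the guarantee. Randomization by the auctioneer is evaluated in expectation.

An *information structure* consists of type sets $\Theta_i$, a valuation for each type, and a set $\Omega\subseteq\prod_i\Theta_i$ of states in which every type occurs. We write $v^\theta$ for the valuation profile in state $\theta$. Type $\theta_i$ knows only that the state lies in $\Omega(\theta_i)=\{\theta'\in\Omega:\theta'_i=\theta_i\}$.

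A *robust equilibrium* assigns a bid to each type. Each type's bid must be robust when her uncertainty set consists of the bid profiles that her rivals submit in the states of $\Omega(\theta_i)$.

## 3. Robust Equilibria of Core-selecting Auctions

### 3.1. Target bids

For $t\ge0$, the *target bid* $v_i[t]$ offers $(v_i(S)-t)^+$ for each bundle $S$ and marks the bundles with $v_i(S)\ge t$. These bids solve the individual problem for all valuations and uncertainty sets.

**Proposition 1.** *In every core-selecting auction,*

$$\sup_{b_i}\inf_{b_{-i}\in U_{-i}}\pi_i=\inf_{b_{-i}\in U_{-i}}\sup_{b_i}\pi_i=\inf_{b_{-i}\in U_{-i}}\pi_i^{VCG}(b_{-i})=:t^*.$$

*If $t=0$ or $0\le t<t^*$, then $v_i[t]$ wins a marked bundle and earns at least $t$ throughout $U_{-i}$.*

The next two lemmas concern a single profile $v$, which need not be bounded by 1.

**Lemma 1.** *Suppose $b_i(S)\ge v_i(S)-t_i$ for all $i$ and $S$. For any outcome $(x,p)$, let $s_i=t_i-v_i(x_i)+b_i(x_i)\ge0$. Then*

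$$e_v(x,p)\le e_b(x,p)+s(N).$$

*In particular, if $b_i=v_i[t_i]$ and $v_i(x_i)\ge t_i$ for all $i$, then an outcome $(x,p)$ in the core of $b$ is in the core of $v$, and $\pi_i\ge t_i$ for all $i$.*

**Lemma 2.** *Let $t\in K(v)$ and $b_i=v_i[t_i]$ for all $i$.*

(a) *Every allocation that is efficient for $v$ is optimal for $b$ and satisfies $v_i(x_i)\ge t_i$ for all $i$.*

(b) *For every $i$,*
$$\pi_i^{VCG}(b_{-i})=\min_{D\ni i}\{d_v(D)-t(D\setminus i)\}=\max\{s:(s,t_{-i})\in K(v)\}.$$

### 3.2. Equilibrium

A *target profile* $t$ assigns a number $t_i(\theta_i)\ge0$ to each type. Let

$$\mathcal K=\{t:(t_1(\theta_1),\dots,t_n(\theta_n))\in K(v^\theta)\text{ for every }\theta\in\Omega\},$$

ordered coordinatewise.

**Theorem 1.** *Fix any information structure and any core-selecting auction with the tie-breaking rule of Section 2.*

(a) *The set $\mathcal K$ is nonempty, and each of its elements lies below a maximal element.*

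(b) *If $t\in\mathcal K$ is maximal, then the bids $v_i[t_i(\theta_i)]$ form a robust equilibrium. Type $\theta_i$ has guarantee $t_i(\theta_i)$, and the outcome is in the true core in every state.*

(c) *Conversely, consider a robust equilibrium in target bids in which each type's guarantee is at least her target. Its outcomes are in the true core, and its guarantees form a maximal element of $\mathcal K$.*

A robust bidder shades only by an amount that she can collect in every state. Her shading therefore never costs her a bundle that she ought to win.

By (1), any rule that selects true-core outcomes gives worst-case payoffs in $\mathcal K$, even if incentives are ignored. Theorem 1 says that every core-selecting auction attains the entire Pareto frontier of this set.

**Example 1.** Two local bidders want different items, and a global bidder wants both. Before normalization, local values range over $[4,10]$, the global value ranges over $[7,13]$, and all combinations are possible. The unique maximal profile gives a local bidder with value $v$ the target $(v-9)^+$ and gives the global bidder the target zero. Local bidders therefore bid $\min(v,9)$, and the global bidder bids truthfully. A local bidder shades only when the two local bids are certain to total at least 13. □

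**Remark 1.** The tie-breaking rule is needed only for exact optimality. Under any other rule, if $t$ is maximal and $0<\varepsilon<1$, the targets $(1-\varepsilon)t$ still produce true-core outcomes in every state. No type can then raise her guarantee by more than $n\varepsilon$.

## 4. Bidders with Distributional Information

We now allow bidders to know something about the distribution of their rivals' types. In this section, each $\Theta_j$ is finite, $\Omega=\prod_j\Theta_j$, and $\Delta(\cdot)$ denotes the set of probability distributions.

**The information graph.** For $i\ne j$, bidder $i$ knows that the law of $\theta_j$ belongs to a closed convex set $\mathcal P_{ij}\subseteq\Delta(\Theta_j)$. We assume *consistency*: for each $j$, some $P_j^*$ belongs to $\mathcal P_{ij}$ for all $i\ne j$. The *information graph* $G$ has an arc $i\to j$ whenever $\mathcal P_{ij}\ne\Delta(\Theta_j)$. Let $N_i=\{j:i\to j\}$.

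Bidder $i$ may also know something about the dependence among the types in $N_i$. Formally, she has a set $\mathcal Q_i$ of laws for $\theta_{N_i}$. Each member of $\mathcal Q_i$ has its marginals in the sets $\mathcal P_{ij}$, and $\mathcal Q_i$ contains every product of such marginals. Her ambiguity set is

$$\mathcal P_i=\{P\in\Delta(\Theta_{-i}):\text{the law of }\theta_{N_i}\text{ under }P\text{ belongs to }\mathcal Q_i\}.$$

Thus she knows nothing about the other rivals, including how their types depend on $\theta_{N_i}$.

Each type maximizes $\inf_{P\in\mathcal P_i}\mathbb E_P[\pi_i]$. A mechanism may be any game form, with several stages and randomization. An *equilibrium* is a strategy profile in which no type can raise her objective, with mixed strategies evaluated inside the expectation.

The empty graph describes worst-case maximizers. The complete graph includes Bayesian bidders with independent priors. A nontrivial bound on a mean creates an arc, and so does a divergence ball that excludes some point mass.

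**Theorem 2.** *For type sets and ambiguity sets as above, the following are equivalent.*

(i) *$G$ has no directed cycle with fewer than $n$ bidders.*

(ii) *For every set of items and every assignment of valuations to types, some mechanism has an equilibrium whose outcome is in the true core in every state.*

*Moreover:*

(a) *If $G$ is acyclic, label the bidders so that every arc $i\to j$ has $j<i$. Take any core-selecting auction, with bids placed publicly in the order $1,\dots,n$ and ties broken as in Section 2. It has an equilibrium as in* (ii), *in which bidder $i$ places the target bid with*

$$t_i=\min_{\theta_{i+1},\dots,\theta_n}\pi_i^{VCG}(b_1,\dots,b_{i-1},v^\theta_{i+1},\dots,v^\theta_n).\tag{3}$$

(b) *If* (i) *fails, then there are valuations, each single-minded or zero, and an $\varepsilon>0$ with the following property. No mechanism has an equilibrium in which, in every state, bidders' payoffs are almost surely non-negative and the expected excess is at most $\varepsilon$.*

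In part (a), each bidder moves after the rivals about whom she is informed. She sees their bids, so her distributional information is of no further use. She protects herself against the later bidders as if they were truthful. The later bidders do shade, but only in ways that keep the outcome in the core defined by her bid and their true values. This prevents her from exploiting their responses. Neither the auction nor the strategies depend on the ambiguity sets, except through the order of moves.

In part (b), the bidders on a cycle must jointly outbid an outsider. Each assigns positive probability to her successor having a high value, under every prior that she entertains, and is therefore tempted to free-ride. The rents needed to deter all of them exceed the available surplus.

Condition (i) allows exactly one kind of cyclic graph, a single cycle through all $n$ bidders. No outsider is then left to compete with the cycle, and we construct a direct mechanism by a fixed-point argument. For $n=2$, it is the VCG mechanism.

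## 5. Reaching the Core in Every Equilibrium

We return to worst-case maximizers. Theorem 1 does not exclude other equilibria, and its bids can be weakly dominated. For instance, a type with guarantee zero bids truthfully even under pay-as-bid. Multiplicity is unavoidable if the outcome must be exactly in the core.

**Proposition 2.** *For one item and two bidders, there are two finite information structures with the following property. If a mechanism has a robust equilibrium on the first whose outcomes are almost surely in the true core, then it has a robust equilibrium on the second that is inefficient in some state.*

The two perturbations below remove almost all of this inefficiency. Neither uses knowledge of the information structure.

### 5.1. Pay-as-bid auctions with noise

Restrict bids to $[0,1]$. The seller draws $\xi=(\xi_x)_{x\in X}$, chooses the allocation maximizing $\sum_i b_i(x_i)+\tau\xi_x$, and charges the winning bids. Here $\tau>0$ is the scale of the noise.

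Call $\xi$ *admissible* if its law is log-concave and, for every $x\in X$ and $R>0$,

$$\Pr(\xi_x>\xi_y+R\text{ for all }y\ne x)>0.$$

Independent Gumbel coordinates are admissible. So are independent Gaussian bidding credits $\zeta_{ik}$ for each bidder and item, with $\xi_x=\sum_i\sum_{k\in x_i}\zeta_{ik}$.

**Theorem 3.** *Let $\xi$ be admissible.*

(a) *Robust bids exist for every uncertainty set. Suppose each bidder places a robust bid for some uncertainty set that contains her rivals' actual bids. Then all payoffs are non-negative and*

$$\mathbb E[e_v]\le n\sqrt{2^{m+2}\tau/h}+\tau\,\mathbb E\big[\max_x\xi_x-\min_x\xi_x\big],\tag{4}$$

*where $h>0$ depends only on the law of $\xi$. In particular, (4) holds in every state of every robust equilibrium, on every information structure.*

(b) *If the $\xi_x$ are independent standard Gumbel variables, then the robust bid is unique. It equals $(v_i-\lambda-\tau)^+$, where $\lambda$ is the optimal guarantee. The bound in (4) can be replaced by $\tau(n+m\ln(n+1))$, and a robust equilibrium exists on every finite information structure.*

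Part (a) does not require equilibrium. It requires only that nobody's uncertainty set exclude what actually happens.

The proof shows that a robust bidder never shades any bundle by much more than her guarantee. Otherwise, her markups would have a gap. An isoperimetric inequality then shows that raising all bids above the gap helps her in all near-worst cases simultaneously.

### 5.2. Arbitrary payment rules

Fix a core-selecting auction, a probability $\eta\in(0,1)$, and a fee $\varphi>0$. In the *modified auction*, each bidder reports a valuation $\hat v_i$ and a target $t_i\in[0,1]$.

- With probability $1-\eta$, the original auction is run on the bids $\hat v_i[t_i]$. A bidder who is assigned an unmarked bundle instead receives nothing and pays $\varphi$.
- With probability $\eta$, the seller draws a bidder $i$, a nonempty bundle $S$, and a price in $[0,1]$, independently and uniformly. She sells $S$ to $i$ at that price if it is at most $\hat v_i(S)$.

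**Theorem 4.** *Consider the modified auction on any information structure.*

(a) *Robust equilibria exist. In every robust equilibrium, all valuations are reported truthfully, no fee is paid, and the first branch selects a true-core outcome in every state. The equilibrium guarantees in that branch are exactly the maximal elements of $\mathcal K$.*

(b) *Let $0\le\varepsilon<(1-\eta)\varphi$ and $\delta=\sqrt{2n(2^m-1)\varepsilon/\eta}$. Suppose each bidder's report is within $\varepsilon$ of her optimal guarantee, for some uncertainty set that contains her rivals' actual reports. Then the first branch has excess at most $2n\delta$, and all bidders' payoffs in it are at least $-\delta$.*

**Remark 2.** Suppose a bidder puts weight $1-\rho$ on her guarantee and weight $\rho$ on her expected payoff under a belief over her uncertainty set. Payoffs are at most 1 and the optimal guarantee is non-negative, so her choice is within $\rho/(1-\rho)$ of the optimal guarantee. For small $\rho$, part (b) therefore covers such bidders.

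## 6. Concluding Remarks

Private information alone does not prevent an auction from selecting the true core. In the model of Section 4, the obstacle is a cycle of distributional information among bidders who face an outside competitor. Without cycles, any core-selecting payment rule suffices once the bids are suitably ordered.

Several questions remain. Theorem 2 treats ambiguity sets that do not depend on a bidder's own type and that leave unrestricted the dependence on rivals outside $N_i$. Other forms of information may lead to a different boundary. Theorem 3 is proved for pay-as-bid only, and we establish equilibrium existence there only for Gumbel noise and finitely many types. We have not determined which outcomes vanishing noise selects under the nearest-VCG rule.

## References

Abreu D, Matsushima H (1992) Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60(5):993–1008.

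Aghassi M, Bertsimas D (2006) Robust game theory. *Mathematical Programming* 107:231–273.

Ausubel LM, Baranov O (2020) Core-selecting auctions with incomplete information. *International Journal of Game Theory* 49(1):251–273.

Ausubel LM, Milgrom P (2002) Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1(1).

Becker GM, DeGroot MH, Marschak J (1964) Measuring utility by a single-response sequential method. *Behavioral Science* 9(3):226–232.

Bernheim BD, Whinston MD (1986) Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1):1–31.

Bobkov SG (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27(4):1903–1921.

Carroll G (2017) Robustness and separation in multidimensional screening. *Econometrica* 85(2):453–488.

Day R, Cramton P (2012) Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research* 60(3):588–603.

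Day R, Milgrom P (2008) Core-selecting package auctions. *International Journal of Game Theory* 36:393–407.

de Castro L, Yannelis NC (2018) Uncertainty, efficiency and incentive compatibility: Ambiguity solves the conflict between efficiency and incentive compatibility. *Journal of Economic Theory* 177:678–707.

Gafni Y, Tennenholtz M (2023) Optimal mechanism design for agents with DSL strategies: The case of Sybil attacks in combinatorial auctions. arXiv:2210.15181.

Gilboa I, Schmeidler D (1989) Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics* 18(2):141–153.

Goeree JK, Lien Y (2016) On the impossibility of core-selecting auctions. *Theoretical Economics* 11(1):41–52.

Gretschko V, Mass H (2024) Worst-case equilibria in first-price auctions. *Theoretical Economics* 19:61–93.

Guo H, Yannelis NC (2021) Full implementation under ambiguity. *American Economic Journal: Microeconomics* 13(1):148–178.

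Hoy D, Jain K, Wilkens CA (2013) A dynamic axiomatic approach to first-price auctions. *Proceedings of the 14th ACM Conference on Electronic Commerce*.

Kannan R, Lovász L, Simonovits M (1995) Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13:541–559.

Kasberger B, Schlag KH (2024) Robust bidding in first-price auctions: How to bid without knowing what others are doing. *Management Science* 70(7):4219–4235.

Mai T, Jaillet P (2019) Robust product-line pricing under generalized extreme value models. arXiv:1912.09552.

Mailath GJ, Postlewaite A (1990) Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57(3):351–367.

Milgrom P, Mollner J (2018) Equilibrium selection in auctions and high stakes games. *Econometrica* 86(1):219–261.

Nash J (1953) Two-person cooperative games. *Econometrica* 21(1):128–140.

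Nguyen V, Pekeč S, Xu C. Beyond truthful reporting: Robust strategies for worst-case payoff maximization in large markets. Working paper, Duke University.

Prasad S, Balcan MF, Sandholm T (2025) Weakest bidder types and new core-selecting combinatorial auctions. arXiv:2505.13680.

Prat A, Rustichini A (1998) Sequential common agency. Discussion paper, Center for Economic Research, Tilburg University.

Wolitzky A (2016) Mechanism design with maxmin agents: Theory and an application to bilateral trade. *Theoretical Economics* 11:971–1004.

## Appendix: Proofs

### A.1. Proposition 1

The bid $v_i[0]$ marks every bundle and earns at least zero. Now let $0\le t<t^*$, $b_i=v_i[t]$, and $b_{-i}\in U_{-i}$. Then

$$w_b(N)\ge w_{(v_i,b_{-i})}(N)-t>w_b(N\setminus i).$$

Hence every optimal allocation has $b_i(x_i)>0$, so $b_i(x_i)=v_i(x_i)-t$. The bundle is marked, and the payoff is at least $t$ because $p_i\le b_i(x_i)$. The minimax inequality and (2) now give $t^*\le\sup\inf\le\inf\sup\le t^*$. □

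### A.2. Lemma 1

We have $\pi_i=(b_i(x_i)-p_i)+t_i-s_i$ and $w_b(C)\ge w_v(C)-t(C)$. Therefore

$$\pi_0+\pi(C)\ge w_b(C)-e_b(x,p)+t(C)-s(C)\ge w_v(C)-e_b(x,p)-s(N).$$

In the special case, every $s_i$ is zero and $b_i(x_i)\ge p_i$. □

### A.3. Lemma 2

Target bids satisfy

$$w_b(C)=\max_{C'\subseteq C}\{w_v(C')-t(C')\}.\tag{5}$$

The condition $t\in K(v)$ says that for $C=N$, this maximum is attained at $C'=N$. Thus $w_b(N)=w_v(N)-t(N)$. For an efficient $x$,

$$w_b(N)\ge\sum_i(v_i(x_i)-t_i)^+\ge\sum_i(v_i(x_i)-t_i)=w_b(N).$$

Equality holds throughout, which proves (a).

Since $(0,t_{-i})\in K(v)$, the same argument gives $w_{(v_i,b_{-i})}(N)=w_v(N)-t(N\setminus i)$. Subtracting (5) for $C=N\setminus i$ and setting $D=N\setminus C'$ gives the first equality in (b). The second holds because the constraints of $K(v)$ that do not involve $i$ are already satisfied. □

### A.4. Theorem 1

For $t\in\mathcal K$, define

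$$c_i(\theta_i;t)=\inf_{\theta\in\Omega(\theta_i)}\max\{s:(s,t_{-i}(\theta_{-i}))\in K(v^\theta)\}.$$

This number is at least $t_i(\theta_i)$, does not depend on $t_i$, and is nonincreasing in $t_{-i}$. Each state involves only one type of bidder $i$, so replacing $t_i$ by $c_i(\cdot;t)$ keeps the profile in $\mathcal K$. It follows that $t$ is maximal if and only if $t=c(t)$. By Lemma 2(b) and Proposition 1, $c_i(\theta_i;t)$ is the optimal guarantee of type $\theta_i$ when her rivals use the targets $t_{-i}$.

(a) We have $0\in\mathcal K$. Starting from any element of $\mathcal K$, perform the above replacement for $i=1,\dots,n$ in turn, and call the result $t'$. Later replacements can only lower $c_i$, so $t'_i\ge c_i(\cdot;t')$ for each $i$. Since $t'\in\mathcal K$, equality holds and $t'$ is maximal.

(b) In each state, Lemma 2(a) provides an optimal allocation that gives every bidder a marked bundle. The tie-breaking rule therefore selects such an allocation. By Lemma 1, the outcome is in the true core and $\pi_i\ge t_i(\theta_i)$. Since $t_i(\theta_i)=c_i(\theta_i;t)$, no bid has a higher guarantee.

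(c) Let $t$ be the targets and $g\ge t$ the guarantees. Payments are non-negative, so $v_i(x_i)\ge\pi_i\ge t_i$ in every state. By Lemma 1, all outcomes are in the true core. By (1), $g\in\mathcal K$, and hence $t\in\mathcal K$. Equilibrium gives $g=c(t)\ge c(g)\ge g$, so $g$ is maximal. □

### A.5. Remark 1

Fix a state, let $t'=(1-\varepsilon)t$, and let $b$ be the corresponding target bids. For an optimal allocation $x$, put $D=\{i:v_i(x_i)<t'_i\}$. Then

$$w_b(N)\le w_v(N\setminus D)-t'(N\setminus D)\le w_v(N)-t(D)-t'(N\setminus D)=w_b(N)-\varepsilon t(D).$$

Each member of $D$ has a positive target, so $D$ is empty and Lemma 1 applies.

By Lemma 2(b), passing from $t$ to $t'$ raises bidder $i$'s VCG payoff by at most $\varepsilon t(N\setminus i)\le\varepsilon(n-1)$ in every state. Her own target falls by at most $\varepsilon$. Proposition 1 completes the proof. □

### A.6. Theorem 2

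If (i) holds and $G$ has a cycle, then that cycle contains all bidders, and any further arc would create a shorter one. It therefore suffices to prove (a), to prove (ii) when $G$ is a single cycle through all bidders, and to prove (b). The first two cases use the following observation.

**Lemma 3.** *Fix a type of bidder $i$, her rivals' strategies, a set of rivals $A\supseteq N_i$, and a function $f$ on $\Theta_{-i}$. Let $\underline f(\theta_A)$ be the minimum of $f$ over the types of the rivals outside $A$. If her strategy earns at least $\underline f(\theta_A)$ in every state, and every deviation earns at most $f(\theta_{-i})$, then her strategy is optimal.*

*Proof.* Given $P\in\mathcal P_i$, keep the law of $\theta_A$ and set the remaining types equal to a minimizer of $f$ given $\theta_A$. The resulting law belongs to $\mathcal P_i$, and under it a deviation earns at most $\mathbb E_P[\underline f]$. The value of a deviation is thus at most $\inf_{P\in\mathcal P_i}\mathbb E_P[\underline f]$, which her strategy secures. □

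**Acyclic graphs.** Let bidders use (3) after every history. Fix a state, an index $k\in\{0,\dots,n\}$, and arbitrary bids $b_1,\dots,b_k$, and let the remaining bidders follow (3). Put

$$\tilde v=(b_1,\dots,b_k,v_{k+1},\dots,v_n).$$

We claim that the outcome is in the core of $\tilde v$ and that each bidder $j>k$ earns at least $t_j$.

For $j\ge k$, let $t^{(j)}$ have entries $t_{k+1},\dots,t_j$ in the corresponding positions and zeros elsewhere. Then $t^{(k)}=0\in K(\tilde v)$. Suppose $t^{(j-1)}\in K(\tilde v)$. The target bids of $j$'s rivals under $(\tilde v,t^{(j-1)})$ have the amounts $(b_{<j},v_{>j})$, and (3) gives $t_j\le\pi_j^{VCG}(b_{<j},v_{>j})$. By Lemma 2(b), $t^{(j)}\in K(\tilde v)$. Inductively, $t^{(n)}\in K(\tilde v)$.

The submitted amounts are those of the target bids for $(\tilde v,t^{(n)})$. By Lemma 2(a), some optimal allocation gives all bidders $j>k$ marked bundles. These bidders have priority in ties, so the chosen allocation does as well. The first $k$ targets are zero, so Lemma 1 proves the claim.

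With $k=0$, the claim shows that the outcome is in the true core and that bidder $i$ earns at least $t_i$. With $k=i$, the claim and (2) show that any deviation by bidder $i$ earns at most

$$f=\pi_i^{VCG}(b_{<i},v_{>i}).$$

The bids $b_{<i}$ depend only on $\theta_{<i}$, and $t_i$ is the minimum of $f$ over $\theta_{>i}$. Lemma 3 with $A=\{1,\dots,i-1\}\supseteq N_i$ proves (a).

**A single cycle through all bidders.** Let the arcs be $i\to i+1$, with indices modulo $n$, and write $d_\theta=d_{v^\theta}$. Given functions $u_j:\Theta_j\times\Theta_{j+1}\to[0,1]$, define

$$f_i(\theta)=\min_{D:\ i\in D,\ i-1\notin D}\Big\{d_\theta(D)-\sum_{j\in D\setminus i}u_j(\theta_j,\theta_{j+1})\Big\}.$$

We have $f_i(\theta)\le d_\theta(\{i\})\le1$. By Brouwer's theorem, we can therefore choose $u$ so that

$$u_i(\theta_i,\theta_{i+1})=\big(\min f_i(\theta)\big)^+\quad\text{for all }i,\tag{6}$$

where the minimum is over all coordinates other than $\theta_i$ and $\theta_{i+1}$.

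We first check that $u(\theta)\in K(v^\theta)$. Since $d_\theta$ is non-negative and monotone in $D$, it suffices to consider nonempty sets $D$ on which all $u_j$ are positive. If $D\ne N$, some $i\in D$ has $i-1\notin D$, and (6) for this $i$ gives $u(D)\le d_\theta(D)$. If $D=N$, take an efficient $x$. Then $u_i\le d_\theta(\{i\})\le v_i(x_i)$ for all $i$, and summing gives $u(N)\le w_{v^\theta}(N)=d_\theta(N)$. It also follows that $f_i\ge0$, so the positive part in (6) can be dropped.

The direct mechanism chooses an allocation that is efficient for the reported state and charges $p_i=v_i(x_i)-u_i$, evaluated at the reports. Truthful reports yield the true-core payoffs $u(\theta)$.

Suppose bidder $i$ reports $\theta'_i$ in state $\theta$, and let $\theta'=(\theta'_i,\theta_{-i})$. Let $t$ equal $u(\theta')$ with coordinate $i-1$ replaced by zero, and let $b$ be the target bids for $(v^{\theta'},t)$. Only $u_i$ and $u_{i-1}$ depend on $i$'s report, so $t_{-i}$ and $b_{-i}$ do not.

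By Lemma 2(a), the chosen allocation is optimal for $b$, and $p_i=b_i(x_i)$. Bidder $i$ thus has the same bundle and payment as in a pay-as-bid outcome in the core of $b$. By (2), she earns at most $\pi_i^{VCG}(b_{-i})$. Lemma 2(b), applied in the true state, shows that this equals $f_i(\theta)$. Here we use that $t_{i-1}=0$, so including $i-1$ in $D$ cannot lower the minimum. Lemma 3 with $A=\{i+1\}$ shows that truthful reporting is optimal.

**Cycles that omit a bidder.** Let $Z$ be a shortest directed cycle, with $k<n$ members. It has no chord, so each $i\in Z$ has exactly one out-neighbor $\sigma(i)$ in $Z$.

For $i\in Z$ and $j=\sigma(i)$, the convex set $\mathcal P_{ij}\ne\Delta(\Theta_j)$ omits the point mass at some type $\ell_j$. Call $\ell_j$ *low* and the other types of $j$ *high*. By compactness,

$$a_i=\min_{P\in\mathcal P_{ij}}P(\theta_j\text{ is high})>0.$$

Let $Q_j$ attain this minimum, and let $R_j$ be $Q_j$ conditioned on high types. For $j\notin Z$, put $R_j=P_j^*$. Let $R=\prod_jR_j$.

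Take $k$ items, one for each member of $Z$, and measure money in units of $1/(k+1)$. Each member of $Z$ values any bundle containing her item at 1 if she is low and at 2 if she is high, and values other bundles at zero. One bidder outside $Z$ values only the bundle of all items, at $k+1-\delta$ regardless of her type, where $0<\delta<1$. All other valuations are zero.

Suppose an equilibrium has non-negative payoffs and expected excess at most $\varepsilon=\delta^2$ in every state. Let $u_i(\theta)$ be bidder $i$'s expected payoff in state $\theta$. By (1),

$$u_i(\theta)\le\delta+\varepsilon\quad\text{if }i\text{ is the only high member of }Z,\tag{7}$$

$$\sum_{i\in Z}u_i(\theta)\le k-1+\delta+\varepsilon\quad\text{if all members of }Z\text{ are high}.\tag{8}$$

If at least one member of $Z$ is high, then denying any member her item loses at least $\delta$ in welfare. By Markov's inequality, each member then receives her item with probability at least $1-\varepsilon/\delta=1-\delta$.

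Let a high type $\theta_i$ of $i\in Z$ imitate $\ell_i$. She obtains the non-negative payoff of $\ell_i$, plus 1 whenever she receives her item. Her expected payoff is thus at least $1-\delta$ when $\sigma(i)$ is high, and at least zero otherwise. Her equilibrium value is therefore at least $a_i(1-\delta)$.

For an upper bound, consider the following law of $\theta_{-i}$. Bidders $j\notin Z$ are drawn independently from $P_j^*$. Independently of them, with probability $a_i$ the other members of $Z$ are drawn independently from the laws $R_j$, and with probability $1-a_i$ they are all low. Since $N_i\cap Z=\{\sigma(i)\}$, the types in $N_i$ are independent, with laws $Q_{\sigma(i)}$ and $P_j^*$. This law therefore belongs to $\mathcal P_i$. By (7),

$$a_i(1-\delta)\le a_i\,\mathbb E_{R_{-i}}[u_i(\theta_i,\theta_{-i})]+\delta+\varepsilon.$$

Divide by $a_i$, average over $\theta_i\sim R_i$, and sum over $i\in Z$. All members of $Z$ are high under $R$, so (8) gives

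$$k(1-\delta)\le k-1+(\delta+\delta^2)\Big(1+\sum_{i\in Z}\frac1{a_i}\Big).$$

The $a_i$ do not depend on $\delta$, so this inequality fails for small $\delta$. This proves (b). □

### A.7. Proposition 2

In the first structure, bidder 1 has value $0$ or $2/3$, bidder 2 has value $1/3$ or $1$, and all four states are possible. The second structure adds another type of bidder 1 with value $2/3$, compatible with both types of bidder 2.

Take a true-core equilibrium on the first structure. By (1), type $2/3$ earns zero against value $1$, so her optimal guarantee is zero. The message of type $0$ never wins the item and never involves a payment. Let the new type send this message. Its guarantee is zero, which is optimal for her, and nobody else's uncertainty set changes. This is a robust equilibrium on the second structure, and the new type loses to value $1/3$. □

### A.8. Theorem 3

We use the following result (Kannan et al. 1995, Bobkov 1999). For every log-concave probability measure $\nu$ on a Euclidean space, there is $h>0$ such that every Borel set $A$ satisfies

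$$\liminf_{r\downarrow0}\frac{\nu(A^r)-\nu(A)}{r}\ge h\min\{\nu(A),1-\nu(A)\},$$

where $A^r$ is the open $r$-neighborhood of $A$. For a degenerate measure, the result is applied within the affine hull of its support.

Let $q=\nu(A)\in(0,1)$. The function $F(r)=\nu(A^r)$ is nondecreasing, and its lower right derivative is at least $hF(1-F)$. As long as $F<1$, the nondecreasing function $\ln(F/(1-F))$ thus has derivative at least $h$ almost everywhere. Hence $F(r)\ge qe^{hr}/(1-q+qe^{hr})$, which gives

$$\nu(A^r)-q\ge q(1-q)(1-e^{-hr}).\tag{9}$$

Let $\nu$ be the law of $\xi$. For $x\ne y$, the variable $\xi_x-\xi_y$ is log-concave and nonconstant, so it has no atoms. Ties therefore have probability zero, and expected payoffs are continuous in the bids. Since bids lie in $[0,1]$, admissibility gives $q_0>0$ such that every allocation is chosen with probability at least $q_0$ at every bid profile.

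**Step 1: robust bids exist and do not exceed values.** Suppose $b_i(S)>v_i(S)$ exactly for the bundles in a nonempty family $O$. Replace $b_i$ by $\min(b_i,v_i)$. If the bundle previously won was outside $O$, the outcome is unchanged. If it was in $O$, a negative payoff becomes non-negative. The guarantee thus rises by at least $q_0\min_{S\in O}(b_i(S)-v_i(S))>0$.

We may therefore restrict attention to the compact set $0\le b_i\le v_i$. The guarantee is upper semicontinuous on this set, so it attains its maximum $\lambda\ge0$.

**Step 2: markups are at most slightly above the guarantee.** Let $b_i$ be robust, with markups $\mu(S)=v_i(S)-b_i(S)\in[0,1]$ and $\mu(\emptyset)=0$. Put $\kappa=2\tau/h$. We claim that any consecutive distinct values $y<z$ of $\mu$ with $z>\lambda$ satisfy

$$(z-y)(z-\lambda)\le\kappa z.\tag{10}$$

Suppose not. Choose $\lambda'\in(\lambda,z)$ with $(z-y)(1-\lambda'/z)>\kappa$. Let $H=\{S:\mu(S)\ge z\}$, and raise all bids on $H$ by $s\in(0,z-y)$. The new bids remain below the values.

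Fix $b_{-i}\in U_{-i}$. Let $A$ be the set of noise vectors for which the original bid wins a bundle in $H$, and let $q=\nu(A)\ge q_0$. On $A$, the allocation is unchanged and the payoff falls by $s$. Outside $A$, either the outcome is unchanged, or the bidder switches to a bundle in $H$ and gains at least $z-y-s$.

Moving $\xi$ by less than $s/(2\tau)$ changes every difference of scores by less than $s$. The new bid therefore wins a bundle in $H$ throughout $A^{s/(2\tau)}$. By (9), the expected payoff changes by at least

$$q\big[(z-y-s)(1-q)(1-e^{-s/\kappa})-s\big].\tag{11}$$

If the original expected payoff against $b_{-i}$ is at most $\lambda'$, then $qz\le\lambda'$, because markups are non-negative. The bracket in (11) is then at least

$$\beta(s)=(z-y-s)(1-\lambda'/z)(1-e^{-s/\kappa})-s.$$

By the choice of $\lambda'$, we have $\beta(s)>0$ for all small $s>0$. Against such $b_{-i}$, the new payoff is at least $\lambda+q_0\beta(s)$. Against every other $b_{-i}$, it is at least $\lambda'-s$. For small $s$, both bounds exceed $\lambda$. This contradicts optimality and proves (10).

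Since $z\le1$, (10) implies

$$\big((z-\lambda)^+\big)^2-\big((y-\lambda)^+\big)^2\le2(z-y)(z-\lambda)\le2\kappa.$$

There are fewer than $2^m$ consecutive pairs, and the smallest markup is $0\le\lambda$. Summing over the pairs with $z>\lambda$ gives

$$\max_S\mu(S)\le\lambda+\sqrt{2^{m+2}\tau/h}.\tag{12}$$

**Step 3: the excess.** Payoffs are non-negative by Step 1. Apply Lemma 1 with $t_i$ equal to bidder $i$'s largest markup, so that $s_i=t_i-\pi_i$. Her uncertainty set contains the actual rival bids, so $\mathbb E[\pi_i]$ is at least her guarantee. By (12), $\mathbb E[s_i]\le\sqrt{2^{m+2}\tau/h}$. Under pay-as-bid,

$$e_b(x,p)=w_b(N)-\sum_ib_i(x_i)\le\tau\big(\max_x\xi_x-\min_x\xi_x\big).$$

Log-concave vectors have finite moments, and (4) follows.

**Step 4: Gumbel noise.** Allocation $x$ is now chosen with probability proportional to $\exp(\sum_jb_j(x_j)/\tau)$. Let

$$Z_S=\sum_{x:\,x_i=S}\exp\Big(\sum_{j\ne i}b_j(x_j)/\tau\Big)\ge1.$$

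With $\lambda$ the optimal guarantee,

$$\mathbb E[\pi_i]-\lambda=\frac{\sum_S(\mu(S)-\lambda)\,e^{(v_i(S)-\mu(S))/\tau}Z_S}{\sum_Se^{b_i(S)/\tau}Z_S}.$$

Subject to $\mu(S)\le v_i(S)$, each term of the numerator is uniquely maximized at $\mu(S)=\min\{v_i(S),\lambda+\tau\}$, whatever the rivals bid. A robust bid makes the numerator non-negative throughout $U_{-i}$. If it had different markups, switching to these would raise the numerator by a uniformly positive amount. The denominator is bounded, so the guarantee would then exceed $\lambda$. Hence the robust bid is $(v_i-\lambda-\tau)^+$.

In Step 3, we now have $\mathbb E[s_i]\le\tau$. Moreover, the expected sum of winning bids equals $\tau\ln\sum_x\exp(\sum_jb_j(x_j)/\tau)$ minus $\tau$ times the entropy of the allocation. It is therefore at least $w_b(N)-\tau\ln|X|$. This gives the bound $\tau(n+m\ln(n+1))$.

Finally, with finitely many types, each type's guarantee is jointly continuous in the bids of all types. Her unique robust bid is continuous in her rivals' strategies by Berge's theorem. Brouwer's theorem gives an equilibrium. □

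### A.9. Theorem 4

Let $L=n(2^m-1)$. The second branch contributes

$$\frac\eta L\sum_{S\ne\emptyset}\int_0^{\hat v_i(S)}(v_i(S)-r)\,dr=B_i-\frac{\eta}{2L}\|\hat v_i-v_i\|_2^2,\qquad B_i=\frac{\eta}{2L}\|v_i\|_2^2,$$

to bidder $i$'s expected payoff. This amount does not depend on her rivals' reports or on her target.

Let $t^*$ be the infimum of her VCG payoff over the rival bids induced by her uncertainty set. By (2), her guarantee in the first branch is at most $t^*$. By Proposition 1, reports with $\hat v_i=v_i$ approach this value without incurring the fee. Her optimal guarantee is therefore $(1-\eta)t^*+B_i$.

Consider a report within $\varepsilon<(1-\eta)\varphi$ of this optimum. It cannot incur the fee anywhere in her uncertainty set, since its guarantee would then be at most $B_i-(1-\eta)\varphi$. It must also satisfy $\eta\|\hat v_i-v_i\|_2^2/(2L)\le\varepsilon$, so $\|\hat v_i-v_i\|_\infty\le\delta$.

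Under the hypothesis of (b), all bidders thus receive marked bundles. By Lemma 1, the first branch selects an outcome in the core of $\hat v$. Replacing $\hat v$ by $v$ changes each bidder's payoff by at most $\delta$ and each coalition value by at most $n\delta$. This proves (b).

Taking $\varepsilon=0$ shows that every robust equilibrium has truthful valuation reports, no fees, and true-core outcomes in the first branch. Its first-branch guarantees equal the numbers $t^*$ and, by Lemma 1, are at least the targets. By Theorem 1(c), they form a maximal element of $\mathcal K$.

Conversely, let $t\in\mathcal K$ be maximal. By Theorem 1(b) and its proof, the reports $(v_i,t_i(\theta_i))$ incur no fee and attain $(1-\eta)t^*+B_i$. They therefore form a robust equilibrium, and Theorem 1(a) gives existence. □
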